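# Mode-Chain: Static Filters and One-Sided Sketches That Read One W-Bit Window Have Optimal Space Overhead Θ(W^{−5/3})

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compressed sketch is most useful when a query can be answered in place, by one read of consecutive memory. We determine how much space this costs. We study static sketches that never underestimate, have a prescribed expected error on absent keys, and answer each query from one window of $W$ consecutive bits. Filters are the case in which all frequencies equal one.

Fix a distribution of bounded frequencies and an error level, let the number $n$ of keys tend to infinity, and let the universe have size $\omega(n)$. We prove that the optimal space exceeds the information-theoretic minimum by a fraction $\Theta(W^{-5/3})$. For filters with a fixed false positive rate $\varepsilon\le1/2$ and all sufficiently large $W$, the fraction is $\Theta(\ln^2(1/\varepsilon)\,W^{-5/3})$. To our knowledge, the best previous bounds for such filters were $O(\log W/W)$ from above and exponentially small in $W$ from below.

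The upper bound is attained by a new sketch, Mode-Chain. It uses random hash functions, and its construction time is linear in $n$ but exponential in $W$. The lower bound holds for arbitrary encoders and decoders, even if every query also reads an $o(n)$-bit header for free.

**Keywords:** Sketch Compression, Direct Query, Filters, Space Lower Bounds

## 1 INTRODUCTION

### 1.1 Background and Motivation

In a distributed data stream, each device summarizes its items, compresses the summary, and sends it to an analyzer. Zhao et al. [1] asked for compression that is efficient, accurate, and directly queryable. Their method, Cluster-Reduce, lets neighbouring groups of counters share representatives and chooses the assignment by dynamic programming. If indicators and representatives are interleaved, looking up a counter reads one short stretch of memory, and the stretches of neighbouring counters overlap.

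This raises a question that does not depend on any particular method: *how much space must be given up so that a query needs only one short read?* The same question underlies cache-efficient filters.

We formalize it as follows. Fix an integer $M\ge1$, a probability vector $(p_1,\dots,p_M)$ with $p_M>0$, and $\varepsilon\in(0,M)$. An input assigns frequencies in $\{0,\dots,M\}$ to the keys of a universe $\mathcal U$, with at most $np_f$ keys of frequency $f$ for each $f\ge1$. We assume $|\mathcal U|/n\to\infty$. A *one-window sketch* encodes the input in $m$ bits. Its random hash functions are shared with the queries and are not counted in $m$. It must meet three requirements.

- **Direct Query:** A query for $x$ reads at most $W$ consecutive bits, at a position determined by $x$ and the hash functions.
- **One-Sided Error:** The answer is never below the frequency of $x$.
- **Accuracy:** For every input and every absent key, the expected answer is at most $\varepsilon$.

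Error on absent keys is the concern in the partial key queries of [1], where the analyzer adds up the answers of all devices. For $M=1$, a one-window sketch is a filter with false positive rate $\varepsilon$.

Without the first requirement, the optimal space is $(1+o(1))\,na/\ln2$ bits, where

$$a=\min\Big\{\sum_fp_f\ln\frac1{\varphi_f}\ :\ 1\ge\varphi_1\ge\dots\ge\varphi_M>0,\ \sum_f\varphi_f\le\varepsilon\Big\}.\tag{1}$$

Here $\varphi_f$ is the probability that an absent key receives an answer of at least $f$. This benchmark is classical for filters [5], and §5 proves it in general. We call $m\ln2/(na)-1$ the *overhead*.

### 1.2 Limitations of Prior Art

Cluster-Reduce and its predecessors [3, 4] come with no comparison to the optimum for their access pattern. More is known for filters, but the bounds are far apart.

For a fixed false positive rate $2^{-r}$, the homogeneous ribbon filter [9] reads one window and has overhead $O(\log W/W)$. Bumped ribbon retrieval [9] reaches $O(\log W/W^2)$, but it also reads separate metadata and sometimes further tables. The cell-probe lower bound of Hu et al. [10] allows scattered reads, and it decays exponentially in the number of bits read. These results leave open even whether the optimal one-window overhead decays polynomially or exponentially.

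### 1.3 Our Proposed Algorithm

Mode-Chain cuts memory into segments of about $W/2$ bits. Each key is hashed to a *cell*, which reads two neighbouring segments. One bit of the second segment is the *mode* of the cell, and it raises or lowers the error of the cell slightly. The mode bit also carries data like any other bit. Reserving it would already cost overhead $\Omega(1/W)$.

The following informal calculation explains the exponent.

1. A cell receives $\Theta(W)$ keys. Over $\Theta(W)$ consecutive cells, the fluctuation of the load exceeds what the overlaps can absorb. The sketch must therefore trade accuracy for space, at about one bit per cell.
2. Suppose the mode changes the error by a factor $1\pm s$, and put $\chi\approx Ws^2$. Uneven errors appear to waste $\Theta(\chi)$ bits per cell. However, if the mode leans slightly toward "+" in crowded cells, this loss cancels and only $\Theta(\chi^2)$ remains.
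3. Biasing the mode by $\theta$ wastes $\Theta(\theta^2)$ bits and frees $\Theta(\theta\sqrt{W\chi})$ bits. Freeing one bit thus wastes $\Theta(1/(W\chi))$.

The total $\chi^2+1/(W\chi)$ is smallest at $\chi\approx W^{-1/3}$. This gives $W^{-2/3}$ wasted bits for every $\Theta(W)$ stored bits. Our lower bound shows that every one-window sketch faces the same trade-off.

### 1.4 Contributions

From now on $\varphi$ denotes a minimizer of (1), and

$$a_f=\ln\frac1{\varphi_f},\qquad v=\sum_fp_fa_f^2,\qquad\Lambda=(v^2/a)^{2/3}.$$

**Theorem 1.1.** *Fix $p$ and $\varepsilon$. There are $c_1,c_2,W_0>0$ such that, for every $W\ge W_0$ and all sufficiently large $n$, the smallest overhead of a one-window sketch lies between*

$$c_1\Lambda W^{-5/3}\qquad\text{and}\qquad c_2\Lambda W^{-5/3}.$$

*The constants depend only on $p$ and $\varepsilon$. If $\varepsilon\le1/2$, then $c_1$ and $c_2$ are absolute.*

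- The upper bound (Theorem 5.3) is attained by Mode-Chain, which is built with $O(2^Wn)$ hash evaluations and arithmetic operations.
- The lower bound (Theorem 5.6) places no limit on computation. It also allows a data-dependent header of $o(n)$ bits, on which both the window positions and the answers may depend.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Sketches and Filters

The CM sketch [2] never underestimates, and Hokusai [3], Elastic [4] and Cluster-Reduce [1] preserve this property under compression. Filters approaching the bound of Carter et al. [5] can be built from retrieval structures [11]. Bloom maps [12] have analogous bounds for keys with values. Eslami et al. [13] derive space bounds for frequency sketches from bounds for filters. These lower bounds do not restrict where a query reads.

Blocked Bloom filters [6] confine a query to one aligned block, and TinySet [7] adapts the accuracy of a block to its load. Overlapping windows for retrieval are due to Dietzfelbinger and Walzer [8], and they led to the ribbon filters [9].

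### 2.2 Related Work on Coding with Local Decoders

Random codes with overlapping windows and a dynamic programming encoder are the trellis source codes of Viterbi and Omura [14]; see also [15, 16]. We use this construction. We also use feedback control of a finite buffer, as studied by Tse, Gallager and Tsitsiklis [17], and the weighting of codewords behind the likelihood encoder [18]. Our lower bound uses the Donsker–Varadhan change of measure and the classical dispersion statistic for Poisson counts. The new ingredients are the mode bit with its first-order cancellation, and the matching test in Lemma 5.4.

## 3 THE MODE-CHAIN ALGORITHM

Call a level $f$ *active* if $\varphi_f<1$. Keys at other levels need no storage, because every answer will reach those levels. Let $\alpha\ge p_M$ be the total probability of the active levels. In §3, §5.1 and Appendix A we discard the inactive keys and replace $n,p_f,a,v$ by $\alpha n,p_f/\alpha,a/\alpha,v/\alpha$. This preserves $na$ and multiplies $\Lambda$ by $\alpha^{-2/3}$. If $\varepsilon\le1/2$, then $\alpha=1$.

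**Data Structure:** Set

$$\ell=\lfloor W/2\rfloor,\quad L=\ell\ln2,\quad k=\ell^2,\quad\chi=\Big(\frac{v^2}{aL}\Big)^{1/3},\quad\kappa=1000\chi^2,\quad\mu=\frac{L-\kappa}a,\quad s=\sqrt{\chi/\mu}.$$

The sketch consists of $\lceil(n+n^{2/3})/(k\mu)\rceil$ blocks. A block is a string of $\ell$-bit segments $Z_0,\dots,Z_k$ and has $k$ cells. Cell $j$ reads $Z_{j-1}$ and $Z_j$. Its mode $\sigma_j\in\{-1,+1\}$ is the first bit of $Z_j$.

One hash function sends each key to a uniformly random cell of the sketch. A second gives independent uniform values $H(x,z,z')\in[0,1]$. The thresholds of the active levels are

$$t_f(\sigma)=\varphi_f\frac{e^{s\sigma}}{\cosh s}=\varphi_f(1+\sigma\tanh s),$$

and $t_f(\sigma)=1$ for inactive levels. For large $W$, the thresholds are at most 1 and nonincreasing in $f$.

**Direct Query:** Suppose $x$ is hashed to cell $j$. If $Z_j$ is all zeros, answer $M$. Otherwise answer the largest $f$ with $H(x,Z_{j-1},Z_j)\le t_f(\sigma_j)$, or 0 if there is none.

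**Dynamic Programming:** The *cost* of cell $j$ is $M$ if $Z_j$ is all zeros, and $\sum_ft_f(\sigma_j)$ otherwise. This is the expected answer for an absent key in that cell. A string is *valid* if it underestimates no key. The all-zero string is always valid.

For each block, the encoder stores a valid string of minimum average cost. Both validity and cost are determined cell by cell from neighbouring segments. Hence this is a shortest path problem in a layered graph with $2^\ell$ vertices per layer.

**Complexity Analysis:** Each key is tested against at most $2^W$ window contents, so construction takes $O(2^Wn)$ operations. A query evaluates two hash functions, reads one window, and searches the thresholds.

## 4 APPLICATIONS

**Filters:** For $M=1$ we have $a=\ln(1/\varepsilon)$ and $\Lambda=a^2$. For fixed $\varepsilon\le1/2$ and large $W$, the optimal overhead is therefore $\Theta(\ln^2(1/\varepsilon)W^{-5/3})$. This is polynomially smaller than that of homogeneous ribbon and polynomially larger than that of bumped ribbon. In particular, no one-window filter can match bumped ribbon as $W$ grows.

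**Skewed Frequencies:** If $p_1\ge\dots\ge p_M$ and $\varepsilon p_1\le1$, then $\varphi_f=\varepsilon p_f$. The benchmark per key is then the entropy of $p$ plus $\ln(1/\varepsilon)$.

**Compressed Sketches:** The lower bound covers every compression of a CM sketch that preserves one-sided error and answers a query from one window. An example is Cluster-Reduce with one hash function and interleaved arrays. It also covers methods that see the exact frequencies, and methods with a global codebook of $o(n)$ bits. It does not cover queries that read several distant windows.

## 5 MATHEMATICAL ANALYSIS

Unless stated otherwise, asymptotic notation refers to $W\to\infty$ with $p$ and $\varepsilon$ fixed. Terms $o(n)$ refer to $n\to\infty$ with $W$ also fixed.

### 5.1 The Upper Bound

We first analyze one block. Assume that each cell independently receives a Poisson number of keys of each frequency $f$, with mean $\mu p_f$. Let $N_j$ be the number of keys in cell $j$, and let $A_j$ be the sum of their values $a_f$. For fixed window contents with mode $\sigma$, all these keys pass their thresholds with probability

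$$P_j(\sigma)=e^{-A_j}\big(e^{s\sigma}/\cosh s\big)^{N_j}.$$

We compare the optimal string with a random choice of modes, steered by a function $\theta$. Start from $B_0=0$, and for $j=1,\dots,k$ define

$$\eta_j=\theta(B_{j-1})+s(N_j-\mu),\qquad K_j(\sigma)=\frac{e^{\sigma\eta_j}}{2\cosh\eta_j},$$

$$I_j=\ln\frac{2K_j(\sigma_j)}{P_j(\sigma_j)},\qquad B_j=B_{j-1}+I_j-L.\tag{2}$$

In the *steered process*, $\sigma_j$ is drawn from $K_j$. The quantity $I_j$ is the information that cell $j$ consumes, and $B_j$ is the accumulated excess over the memory supplied.

**Lemma 5.1.** *For large $W$ there is a function $\theta$ for which the steered process satisfies*

$$\Pr\Big[\max_j|B_j|>\frac L4\Big]\le e^{-\Omega(L^{1/8})},\qquad\frac1k\sum_jE\sigma_j\le-\frac\kappa{2\mu s}.$$

The proof is in Appendix A. We next show that the block contains a valid string that is essentially as good as the steered process.

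**Lemma 5.2.** *The minimum average cost $c_{\min}$ of a valid string satisfies $Ec_{\min}\le\varepsilon-\Omega(L^{-5/3})$.*

*Proof.* For a string $z$, read the modes from $z$ and define $K_j(z)=K_j(\sigma_j)$, $I_j$ and $B_j$ by (2). Give $z$ the weight $w(z)=\exp(\sum_jI_j)$ if all of the following hold, and weight 0 otherwise:

- every key passes its threshold;
- none of $Z_1,\dots,Z_k$ is all zeros;
- $|B_j|\le L/4$ for all $j$.

Strings of positive weight are valid. Let $S$ be the average of $w(z)$ over all strings.

*First moment.* Averaging over $H$ turns the first condition and the factor $\exp(\sum_jI_j)$ into $\prod_j2K_j(z)$. This product is the density of the steered modes with respect to uniform modes. By Lemma 5.1,

$$ES\ge1-e^{-\Omega(L^{1/8})}-k2^{1-\ell}.$$

*Second moment.* Condition on the keys. For strings $z,z'$, let $J$ be the set of cells whose windows agree. In these cells the two strings face the same tests, and in all other cells they face independent tests. If $w(z')>0$, then the values $I_j(z')$ over any $t$ consecutive cells sum to at most $tL+L/2$. Hence, if the maximal runs of $J$ have lengths $t_1,\dots,t_r$,

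$$E_H[w(z)w(z')]\le\prod_j2K_j(z)\cdot\prod_{j\notin J}2K_j(z')\cdot\prod_{i=1}^re^{t_iL+L/2}.$$

Fix $z$ and $J$, and average over $z'$, requiring only that $z'$ agrees with $z$ on the segments read by $J$. Different runs read disjoint segments, so this agreement has probability $\prod_ie^{-(t_i+1)L}$.

Given the agreement, a cell $j\notin J$ has its mode forced only if it immediately precedes a run. For such cells we use $2K_j(z')\le2$. The remaining factors $2K_j(z')$ average to 1, taken from the last cell to the first. Each run therefore contributes at most $2e^{-L/2}$.

There are at most $k^{2r}$ sets $J$ with $r$ runs, and $\prod_j2K_j(z)$ averages to 1 over $z$. Thus

$$ES^2\le\sum_{r\ge0}(2k^2e^{-L/2})^r=1+O(k^2e^{-L/2}).$$

Together with the first moment, this gives $E|S-1|\le e^{-\Omega(L^{1/8})}$.

*Cost.* Let $S'$ be the average over $z$ of $w(z)$ times the average cost of $z$. Then $c_{\min}S\le S'$ and $c_{\min}\le M$, so $c_{\min}\le S'+M|S-1|$. The change of measure used for the first moment gives

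$$ES'\le\sum_f\varphi_f+\tanh s\cdot\sum_{f\text{ active}}\varphi_f\cdot\frac1k\sum_jE\sigma_j\le\varepsilon-\Omega(\kappa/\mu).$$

Finally, $\kappa/\mu=\Theta(L^{-5/3})$. □

**Theorem 5.3.** *For large $W$ and then large $n$, Mode-Chain is a one-window sketch with overhead at most $C\alpha^{-2/3}\Lambda W^{-5/3}$. Here $C$ is absolute and $\Lambda$ refers to the original workload.*

*Proof.* Direct query and one-sided error hold by construction. For accuracy, fix an input. For each active $f$, draw a Poisson number with mean $\mu p_f$ times the number of cells. With probability tending to 1 as $n\to\infty$, every such number is at least the number of actual keys of frequency $f$.

In that case, add dummy keys with fresh hash values to reach these numbers. This couples the input with the Poisson model of Lemma 5.2, and adding keys cannot decrease $c_{\min}$. For large $n$, the slack in Lemma 5.2 absorbs the failure probability of the coupling. So the expected average cost is at most $\varepsilon$. The hash values of an absent key are independent of the stored string, so its expected answer equals this cost.

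The space satisfies

$$m\ln2=na\cdot\frac L{L-\kappa}\Big(1+\frac1k\Big)+o(n).$$

The claim follows from $\kappa/L=1000(v^2/a)^{2/3}L^{-5/3}$ and $1/k=O(L^{-2})$. □

### 5.2 The Lower Bound

We return to the original $p,a,v$ and redefine $L$ and $k$. Rounding answers down and capping them at $M$ preserves all requirements, so assume that answers lie in $\{0,\dots,M\}$.

**Chains:** Fix the hash functions and the header. Cut the memory into $W$-bit segments $Z_0,\dots,Z_k$, padding at the end as needed. Put a key of $\mathcal U$ in cell $j$ if its window starts in $Z_{j-1}$. Its answer then depends only on $(Z_{j-1},Z_j)$.

Allow each segment one extra value $\top$, and let all keys of a cell that reads $\top$ answer $M$. A segment now has $e^L$ values, where $L=\ln(2^W+1)$.

Draw the input as a Poisson process on $\mathcal U\times\{1,\dots,M\}$, uniform over $\mathcal U$, with total mean $n_0p_f$ at level $f$. Here $n_0=n-n^{2/3}$. A string is *valid* if every sampled pair $(x,f)$ has answer at least $f$. The all-$\top$ string is always valid.

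Let $\mu_j$ be the mean number of samples in cell $j$. Define $N_j$ and $A_j$ as in §5.1. Let $\varphi_{j,f}$ be the fraction of the keys of cell $j$ whose answer is at least $f$, and put

$$Y_j=\mu_j\Big(\sum_fp_f\frac{\varphi_{j,f}}{\varphi_f}-1\Big).$$

This is a function of $(Z_{j-1},Z_j)$, and $-\mu_j\le Y_j\le\mu_j/\varphi_M-\mu_j$.

Fix the contents of the window and a real number $h$. Multiply the intensity at $(x,f)$ by $e^{a_f-h}$ if the answer for $x$ is at least $f$, and by 0 otherwise. The new process in cell $j$ has total mean $e^{-h}(\mu_j+Y_j)$. Its density with respect to the original process is

$$\mathbf 1\{\text{cell }j\text{ is valid}\}\cdot\exp\big(A_j-hN_j-e^{-h}(\mu_j+Y_j)+\mu_j\big).\tag{3}$$

In particular, (3) has expectation 1.

Define

$$\gamma=1-\frac{\ln(1+a)}a,\qquad\bar\mu=\frac{2L}{\gamma a},\qquad T=\Big\lceil\frac{36^2La}{\gamma^3v}\Big\rceil,\qquad\rho=\frac L{T\sqrt{\bar\mu}}.$$

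We have $0<\gamma\le a/(1+a)$, and

$$\rho=\Theta\big(\gamma^{7/2}v/\sqrt{aL}\big)$$

with absolute constants once $W$ is large. If $\varepsilon\le1/2$, then $a\ge\ln2$ and $\gamma\ge0.24$. We pad so that $T$ divides $k$, with $k\le m/W+T+1$.

The next lemma states that random variation in the mean of a Poisson count can be paid for by the overdispersion it causes.

**Lemma 5.4.** *There is an absolute $\beta_0>0$ with the following property. Let $1/\bar\mu\le\beta\le\beta_0$ and $Y\ge-\bar\mu$. Let $N$ be Poisson with mean $\bar\mu+Y$, and put $q(N)=(N-\bar\mu)^2/\bar\mu-1$. Then*

$$\cosh\Big(\tfrac12\sqrt{\beta/\bar\mu}\;Y\Big)\cdot Ee^{-\beta q(N)}\le e^{114\beta^2}.$$

The proof is in Appendix B.

**Lemma 5.5.** *Let $W$ be large, and consider a chain with $\mu_j\le\bar\mu$ for all $j$. For every rule that selects a valid string,*

$$G:=(k+1)L+\sum_jE(Y_j-A_j)\ \ge\ k\rho^{4/3}/25.$$

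*Proof.* Since $L/T=\Theta(1)$ and $\rho\to0$, we may assume $G\le kL/(2T)$. Split the cells into $k/T$ intervals $J$ of length $T$. Write $A_J,Y_J,\mu_J$ for sums over $J$.

*Step 1: the sums $Y_J$ must fluctuate.* We claim that, for any constants $b_J$,

$$\sum_JE|Y_J-b_J|\ge\frac{2Lk}T.\tag{4}$$

The cells of $J$ read $T+1$ segments. Multiply the densities (3) with $h=0$ over $J$, and sum over all contents of these segments. This gives $Ee^{-R_J}\le1$ for

$$R_J=(T+1)L+Y_J-A_J.$$

The negative part of $R_J$ is at most $e^{-R_J}$, so $E|R_J|\le ER_J+2$. Therefore

$$\sum_JE|R_J|\le G+(L+2)\frac kT.\tag{5}$$

Next we bound the fluctuation of $A_J$. Let $D$ be the difference of two independent copies of $A_J$. Then $ED^2=2\mu_Jv$ and $ED^4\le3(ED^2)^2+a_M^2ED^2$. If $ED^2\ge a_M^2$, Hölder's inequality gives

$$E|D|\ge\frac{(ED^2)^{3/2}}{(ED^4)^{1/2}}\ge\frac12\sqrt{2\mu_Jv}.$$

In all cases, therefore, every constant $b$ satisfies

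$$E|A_J-b|\ge\tfrac13\sqrt{\mu_Jv}-a_M.$$

Since $Y_j\ge-\mu_j$ and $EA_j=a\mu_j$, we have $G\ge kL-(1+a)\sum_j\mu_j$. Hence

$$\sum_j\mu_j\ge\frac{kL}{2(1+a)}\ge\frac{\gamma kL}{2a}.$$

Also $\mu_J\le T\bar\mu$, so $\sqrt{\mu_J}\ge\mu_J/\sqrt{T\bar\mu}$. It follows that

$$\sum_JE\big|A_J-(T+1)L-b_J\big|\ge\frac kT\Big(\frac{\gamma^{3/2}}9\sqrt{\frac{TLv}a}-a_M\Big)\ge\frac kT(4L-a_M).$$

Now $A_J-(T+1)L=Y_J-R_J$. Subtracting (5) and using $G\le kL/(2T)$ proves (4) for large $W$.

*Step 2: fluctuation costs space.* Add to $N_j$ an independent Poisson variable of mean $\bar\mu-\mu_j$, and call the sum $\tilde N_j$. Then $\tilde N_j$ is Poisson with mean $\bar\mu$, so $Eq(\tilde N_j)=0$.

Let $Q$ be the law under which the segments are independent and uniform, and, given the segments, the $\tilde N_j$ are independent Poisson variables with means $\bar\mu+Y_j$. Let $F$ be a function of the segments and the counts $\tilde N_j$. Bounding the selected string by a sum over all valid strings, and using (3) with $h=0$, gives

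$$E\exp\Big(F+\sum_j(A_j-Y_j)\Big)\le e^{(k+1)L}E_Qe^F.$$

By Jensen's inequality,

$$EF\le G+\ln E_Qe^F.\tag{6}$$

Take $\beta=(\rho/228)^{2/3}$ and $\lambda=\frac12\sqrt{\beta/\bar\mu}$. Since $\beta=\Theta(L^{-1/3})$, Lemma 5.4 applies. Define

$$x_j^\pm=E_Q\exp\big(\pm\lambda Y_j-\beta q(\tilde N_j)\big),\qquad b_j=\frac1{2\lambda}\ln\frac{x_j^+}{x_j^-}.$$

For either sign,

$$E_Q\exp\big(\pm\lambda(Y_j-b_j)-\beta q(\tilde N_j)\big)=\sqrt{x_j^+x_j^-}\le\frac{x_j^++x_j^-}2\le e^{114\beta^2}.\tag{7}$$

Even cells read disjoint pairs of segments, so their pairs $(Y_j,\tilde N_j)$ are independent under $Q$. Apply (6) to

$$F=\lambda\sum_J\Big|\sum_{j\in J,\ j\text{ even}}(Y_j-b_j)\Big|-\beta\sum_{j\text{ even}}q(\tilde N_j).$$

Use $e^{|y|}\le e^y+e^{-y}$ once for each $J$, and then (7). Repeat the argument for the odd cells and add the two results. With $b_J=\sum_{j\in J}b_j$, we obtain

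$$\lambda\sum_JE|Y_J-b_J|\le2G+\frac{2k}T\ln2+114\beta^2k.\tag{8}$$

*Step 3: combining the bounds.* By (4) and (8),

$$\frac{2G}k\ge\rho\sqrt\beta-114\beta^2-\frac2T=\frac{\rho^{4/3}}{2\cdot228^{1/3}}-\frac2T.$$

Since $1/T=O(L^{-1})=o(\rho^{4/3})$ and $4\cdot228^{1/3}<25$, the lemma follows. □

**Theorem 5.6.** *For large $W$ and then large $n$, every one-window sketch has overhead at least $c\gamma^{14/3}\Lambda W^{-5/3}$, where $c>0$ is absolute. This holds even with a free header of $o(n)$ bits.*

*Proof.* Fix $\delta>0$. In this proof, $e^{-\Omega(n)}$ has a constant that depends only on $p,\varepsilon,W,\delta$. Fix the hash functions and the header. Call cell $j$ *heavy* if $\mu_j>\bar\mu$, and *light* otherwise.

*Light cells.* Delete the keys of the heavy cells. Let $\Psi$ be the minimum of $\sum_{\text{light}}Y_j$ over the strings that are valid for the remaining samples. Lemma 5.5 gives

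$$E\Psi\ge a\sum_{\text{light}}\mu_j-(k+1)L+k\rho^{4/3}/25.$$

If the samples of cell $j$ change, validity can be restored by setting $Z_j=\top$. So $\Psi$ changes by at most $(\mu_j+\mu_{j+1})/\varphi_M$, where deleted cells have mass 0. The squares of these bounds sum to at most $4\bar\mu n/\varphi_M^2$. By the bounded differences inequality [19], $\Psi\ge E\Psi-\delta n$ except with probability $e^{-\Omega(n)}$.

*Heavy cells.* Let $r$ be their number and let $h=\ln(1+a)$. They read at most $2r$ segments, and

$$2rL\le(a-h)\sum_{\text{heavy}}\mu_j.$$

Multiply (3) over the heavy cells, sum over the contents of their segments, and apply Markov's inequality. Except with probability $e^{-\delta n}$, every valid string satisfies

$$\sum_{\text{heavy}}\Big(A_j-hN_j-\frac{\mu_j+Y_j}{1+a}+\mu_j\Big)\le(a-h)\sum_{\text{heavy}}\mu_j+\delta n.$$

The sum $\sum_{\text{heavy}}(A_j-hN_j)$ is compound Poisson, with bounded jumps and intensity at most $n$. Except with probability $e^{-\Omega(n)}$, it is at least $(a-h)\sum_{\text{heavy}}\mu_j-\delta n$. On these two events,

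$$\sum_{\text{heavy}}Y_j\ge a\sum_{\text{heavy}}\mu_j-2(1+a)\delta n.$$

*All cells.* Take a union bound over the $2^{o(n)}$ headers. Except with probability $e^{-\Omega(n)}$, every header and every valid string satisfy

$$\sum_jY_j\ge an_0-(k+1)L+k\rho^{4/3}/25-(3+2a)\delta n.\tag{9}$$

Now run the sketch on the sample, giving each key the largest level at which it was sampled. With probability tending to 1, this input has at most $np_f$ keys of each frequency $f$. Otherwise, use the all-$\top$ string.

Let $\bar\varphi_f$ be the expected fraction of $\mathcal U$ with answer at least $f$, where the expectation now includes the hash functions. Accuracy and $|\mathcal U|/n\to\infty$ give $\sum_f\bar\varphi_f\le\varepsilon+o(1)$ as $n\to\infty$.

By first-order optimality in (1), every nonincreasing $\varphi'\in[0,1]^M$ with sum at most $\varepsilon$ satisfies $\sum_fp_f\varphi'_f/\varphi_f\le1$. Applying this to a slight rescaling of $\bar\varphi$ gives

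$$E\sum_jY_j=n_0\Big(\sum_fp_f\frac{\bar\varphi_f}{\varphi_f}-1\Big)\le o(n).\tag{10}$$

We always have $\sum_jY_j\ge-n$. Comparing (9) with (10), and then letting $\delta\to0$, yields

$$k\big(L-\rho^{4/3}/25\big)\ge an-o(n).$$

Finally, $k\le m/W+T+1$ and $L\le W\ln2+2^{-W}$. So the overhead is at least an absolute constant times $\rho^{4/3}/W$, which is $\Theta(\gamma^{14/3}\Lambda W^{-5/3})$. □

Theorems 5.3 and 5.6 prove Theorem 1.1.

They also justify the benchmark (1). Theorem 5.3 approaches it as $W$ grows. Conversely, treat the whole universe as one cell that reads all $m$ bits. Summing (3) with $h=0$ over the $2^m$ strings and $\top$, and applying Jensen's inequality and (10), gives $m\ln2\ge an-o(n)$ for any access pattern.

## 6 CONCLUSION

For a fixed bounded workload and a fixed error on absent keys, answering queries from one $W$-bit window costs overhead $\Theta(W^{-5/3})$. Overlapping reads and a dynamic programming encoder, the two devices of Cluster-Reduce, attain this order when they are combined with a mode bit that also stores data.

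The result is asymptotic, and we have not optimized the constants. It does not bound the overestimation of present keys or treat updates. The main open question is whether the same overhead can be reached with construction time polynomial in $W$.

## A PROOF OF LEMMA 5.1

**The Steering Function:** Put $V=\mu v$ and $\nu=\mu s$. The relevant orders are

$$\mu,V=\Theta(L),\qquad\chi=\Theta(L^{-1/3}),\qquad s=\Theta(L^{-2/3}),\qquad\nu=\Theta(L^{1/3}).$$

Let $\tau=L^{-7/8}$ and $\omega=4\pi/L$. Let $g$ solve

$$g'=(\omega^2+g^2)(1-g^2/\tau^2),\qquad g(0)=0.$$

Then $g$ is odd and increasing, $|g|<\tau$, and $|g''|=O(\tau^3)$. It reaches $\tau/2$ at the point

$$\int_0^{\tau/2}\frac{dy}{(\omega^2+y^2)(1-y^2/\tau^2)}\le\int_0^\infty\frac{dy}{\omega^2+y^2}+\int_0^{\tau/2}\frac{dy}{\tau^2-y^2}\le b_0:=\frac L8+L^{7/8}.$$

Define $\theta(b)=Vg(b)/\nu$. Uniformly in $b$, we have $|\theta|=O(L^{-5/24})$.

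**One Step:** Condition on the past, with $B_{j-1}=b$, and drop the index $j$. All estimates below are uniform in $b$. Expanding (2), the increment of $B$ is

$$\xi=(A-\mu a)-\kappa-\nu\sigma+C,\qquad C=\sigma\theta-\ln\cosh\eta+N\ln\cosh s.\tag{11}$$

Write $\eta=\theta+\zeta$ with $\zeta=s(N-\mu)$. Then $E\zeta=0$, $E\zeta^2=\chi$ and $E\zeta^4\le4\chi^2$. Since $|\tanh y-y|\le|y|^3/3$,

$$E\sigma=E\tanh\eta=\theta+O\big(|\theta|^3+L^{-1/2}\big).$$

We use $y^2/2-y^4/12\le\ln\cosh y\le y^2/2$ and $E\eta^4\le8\theta^4+32\chi^2$. For large $W$ they give

$$EC\le\theta E\sigma-\frac{\theta^2+\chi}2+\frac{E\eta^4}{12}+\frac\chi2\le\theta^2+3\chi^2.\tag{12}$$

The cancellation of the two terms $\chi/2$ is the one described in §1.3. The same bounds give $|EC|=O(\theta^2+\chi)=o(1)$. Hence

$$E\xi=-(1+o(1))Vg(b)+o(1).\tag{13}$$

The variable $A-\mu a$ is a centered compound Poisson variable with bounded jumps and variance $V$. The remaining terms of $\xi$ are at most $O(L^{1/3})+|\zeta|+Ns^2/2$ in absolute value. So $E\exp(|\xi|/\sqrt L)=O(1)$, and

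$$E\xi^2=(1+o(1))V,\qquad E|\xi|^3=O(L^{3/2}).$$

Since $\tau\sqrt L\to0$, for $|h|\le\tau$ and large $W$ we also have

$$Ee^{h\xi}\le1+hE\xi+h^2V.\tag{14}$$

**Confinement:** Take $h=\tau/3$. If $b\ge b_0$, then (13) gives $E\xi\le-V\tau/3$, and (14) gives $Ee^{h\xi}\le1$. For every $b$, (14) gives $Ee^{h\xi}\le2$. Induction yields

$$Ee^{h(B_j-b_0)}\le1+2j.$$

The same argument applies to $-B_j$. Markov's inequality and a union bound over $j\le k$ prove the first assertion of the lemma. These exponential bounds also give $E|B_k|=O(L)$.

**Average Mode:** Let $\Gamma(b)=\int_0^bg\ge0$. Taylor's theorem and $g'\le\omega^2+g^2$ give

$$E\Gamma(b+\xi)-\Gamma(b)\le gE\xi+\tfrac12(\omega^2+g^2)E\xi^2+O(\tau^3L^{3/2}).$$

Here $V\omega^2=\Theta(1/L)$ and $\tau^3L^{3/2}=L^{-9/8}$. The additive error in (13) contributes $o(1)|g|\le Vg^2/100+o(1/L)$. For large $W$, the right side is therefore at most $-Vg^2/3+V\omega^2$.

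Summing over the steps, and using $\Gamma(0)=0\le\Gamma(B_k)$, gives $\sum_jEg(B_{j-1})^2\le3k\omega^2$. Since $\mu\le L/a$ and $\chi^3=v^2/(aL)$,

$$\sum_jE\theta(B_{j-1})^2\le\frac{3kV^2\omega^2}{\nu^2}=\frac{48\pi^2k\mu v^2}{L^2\chi}\le474k\chi^2.$$

By (12), $\sum_jEC_j\le477k\chi^2$. Summing (11) now yields

$$\nu\sum_jE\sigma_j=-k\kappa+\sum_jEC_j-EB_k\le-523k\chi^2+O(L).$$

Because $k\chi^2=\Theta(L^{4/3})$, the right side is at most $-k\kappa/2$ for large $W$. This is the second assertion. □

## B PROOF OF LEMMA 5.4

Put $y=Y/\sqrt{\bar\mu}$ and $z=\sqrt\beta\,|y|$. The hyperbolic cosine in the statement is $\cosh(z/2)$, which is at most $\min(e^{z^2/8},e^{z/2})$. Note that $q\ge-1$.

**Case 1: $z^2\le1/32$.** Since $\beta\ge1/\bar\mu$, we have $|Y|\le\bar\mu$. The moments of the Poisson distribution give

$$Eq=y^2+\frac y{\sqrt{\bar\mu}},\qquad Eq^2\le1+\frac{E(N-\bar\mu)^4}{\bar\mu^2}\le8y^4+113.$$

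We use $e^{-u}\le1-u+u^2$ for $u\ge-1$, together with

$$\frac{\beta|y|}{\sqrt{\bar\mu}}\le\frac{z^2}4+\frac\beta{\bar\mu}\le\frac{z^2}4+\beta^2,\qquad8z^4\le\frac{z^2}4.$$

These give

$$Ee^{-\beta q}\le1-\frac{z^2}2+114\beta^2\le e^{-z^2/2+114\beta^2}.$$

Multiplying by $e^{z^2/8}$ proves the claim in this case.

**Case 2: $z^2>1/32$.** Now $z>1/6$. Bernstein's inequality for the Poisson distribution gives

$$\Pr\big[|N-EN|>|Y|/2\big]\le2\exp\Big(-\frac{\min(y^2,|Y|)}{18}\Big)\le2\exp\Big(-\frac z{108\beta}\Big).$$

The last step uses $y^2=z^2/\beta\ge z/(6\beta)$ and $|Y|=|y|\sqrt{\bar\mu}\ge z/\beta$. Outside this event $|N-\bar\mu|\ge|Y|/2$, so $e^{-\beta q}\le e^{\beta-z^2/4}$. On the event, $e^{-\beta q}\le e^\beta$. Therefore

$$\cosh(z/2)\,Ee^{-\beta q}\le e^\beta\Big(e^{-z^2/8}+2e^{z/2-z/(108\beta)}\Big).$$

As $\beta\to0$, the right side is at most $e^{-1/256}+o(1)$, uniformly over $z^2>1/32$. It is thus at most 1 when $\beta_0$ is small enough. □
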